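# WHICH LEARNING CURVES ARE POSSIBLE? THE COVARIANCE SPECTRUM OF VOLUME SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize how the covariance of volume-sampled least squares can depend on the subset size. The design and response are fixed and arbitrary. We split the rank-size covariance into positive semidefinite matrices, the $j$th of which is computed from fits that omit at most $j$ rows. Universal hypergeometric weights combine these matrices into an upper bound at every size. The bound is tight on every instance and in every direction: it is at most $\varepsilon^{-2}$ times the true covariance once the oversampling is reduced by a fraction $\varepsilon$. Conversely, every such mixture is a limit of prediction-covariance curves. The decomposition extends to all statistics of all strongly log-concave distributions, including matroid bases. We also find the smallest size that meets a risk allowance, to within one row, in randomized polynomial time. The worst-case risk over responses can be approximated to any relative accuracy. For a given response, relative approximation is NP-hard.

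## 1 INTRODUCTION

Ordinary volume sampling draws $s$ of the $m$ rows of a design with $d$ features, and unweighted least squares on those rows is unbiased. The cost of subsampling is therefore a covariance matrix. As a function of $s$, this matrix is the *learning curve* of the problem. Dereziński & Warmuth (2018) computed it at $s=d$ for designs in general position. Anonymous (2027) proved a ceiling that is linear in $s$ and determined when it is attained.

The sample size needed for a fixed problem depends on how far below that ceiling its curve lies. Existing certificates leave this largely open. On one workload of Anonymous (2027), they place the smallest sufficient size only between 580 and 11,757. Is there one description that is accurate for every design, response, direction and size?

We give such a description. The linear ceiling is the first of $m-d$ reference curves. The $j$th is proportional to the probability that $j$ given rows are all omitted. Every learning curve is close to a positive matrix mixture of these curves, with constants independent of dimension, leverage and conditioning.

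Our contributions are:

(i) **The covariance spectrum.** One mixture bounds the covariance from both sides, at all sizes and in Loewner order. Every mixture occurs in the limit (Theorems 3 and 4).

(ii) **A decomposition beyond least squares.** The construction gives a two-sided, dimension-free substitute for the Hoeffding decomposition under every strongly log-concave distribution (Results 5 and 6).

(iii) **Tight sample-size decisions.** Truncating the spectrum gives deterministic certificates. A bounded representation of the risk locates the smallest sufficient size to within one row (Results 7–10).

**Relation to prior work.** We use the known unbiasedness and nesting properties of volume sampling. Our two-row inequality is the volume-sampling case of an inequality of Kaufman & Oppenheim (2020), which has been used to bound contraction from above. The new step derives a positive decomposition with a matching reverse bound. Appendix E gives further comparisons and credits the complex-analytic model for the construction.

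## 2 SETTING AND REFERENCE CURVES

Let $X\in\mathbb R^{m\times d}$ have full column rank, let $y\in\mathbb R^m$, and put $n=m-d\ge1$. Write

$$G=X^\top X,\qquad w^*=G^{-1}X^\top y,\qquad e=y-Xw^*,\qquad L^*=\|e\|^2 .$$

Let $A=XG^{-1/2}$ have rows $a_i^\top$. Put $P=I-AA^\top$ and $c_i=P_{ii}$. Row $i$ is a *coloop* if $c_i=0$. Coloops and singular subsets are allowed unless stated otherwise.

For $d\le s\le m$, draw an $s$-set $S$ with probability

$$\mathbb P(S)=\frac{\det(X_S^\top X_S)}{\binom n{s-d}\det G},$$

and let $w_S$ be its least-squares fit. Put $M_s=\operatorname{Cov}(w_S)$ and $\overline M_s=G^{1/2}M_sG^{1/2}$. A query $Z\in\mathbb R^{q\times d}$ has metric $\Xi=G^{-1/2}Z^\top ZG^{-1/2}$ and risk

$$R_s=\mathbb E\|Z(w_S-w^*)\|^2=\operatorname{tr}(\Xi\overline M_s).$$

The *reference curves* are

$$\theta_j(s)=\binom{m-s}{j}\Big/\binom nj,\qquad 0\le j\le n,\tag{1}$$

with $\theta_j=0$ for $j>n$. Thus $\theta_1(s)=\alpha_s:=(m-s)/n$ and $\theta_j(s)\le\alpha_s^j$.

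We use four known facts (Dereziński & Warmuth, 2018; Anonymous, 2027, Theorem 1, Lemma 10 and Appendix I.1).

- **Nesting.** Draw $S_d$ and add the other rows in uniformly random order. This gives a Markov chain $S_d\subset\dots\subset S_m$ with volume-sampled marginals. Given $S_t$, the earlier sets follow the same construction in the pool $S_t$.
- **Unbiasedness.** For $s\le t$, $\mathbb E[w_{S_s}\mid S_t]=w_{S_t}$.
- **Omission.** For a set $U$ of rows, $\mathbb P(S_s\cap U=\varnothing)=\theta_{|U|}(s)\det P_{UU}$.
- **Rank size.** $\overline M_d\preceq L^*I$.

### 2.1 Is every curve exactly a mixture?

It is not. Take rows $(1,0),(1,0),(0,1),(0,1),(1,1)$, response $(0,0,0,0,1)^\top$, and $Z=(1,1)$. Enumeration in Appendix C.2 gives

$$R_s=\tfrac3{20}\theta_1(s)+\tfrac7{60}\theta_2(s)-\tfrac1{60}\theta_3(s).\tag{2}$$

The reference curves are linearly independent, so the negative coefficient cannot be removed. A description by positive mixtures must allow some loss. We show that the loss is universal.

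## 3 TWO-ROW DELETION

Let $J_k=[m]\setminus S_{m-k}$ be the first $k$ omitted rows. Let $H_k$ be the $L^2$ space of functions of $J_k$. Define $D_k:H_k\to H_{k-1}$ by $D_kf=\mathbb E[f(J_k)\mid J_{k-1}]$, and set $D_0=0$.

**Lemma 1 (Two-row inequality).** *For $1\le k\le n$,*

$$kD_kD_k^*\preceq I+(k-1)D_{k-1}^*D_{k-1}.\tag{3}$$

This already restricts the shape of each scalar curve. When $R_s>0$, define its *order* by

$$\nu_s=(m-s)(1-R_{s+1}/R_s).$$

The reference curve $\theta_j$ has constant order $j$.

**Proposition 2 (Monotone order).** *The order is at least one and is nonincreasing in $s$. In particular, $R_s$ is nonincreasing and convex.*

Appendix A proves both statements.

## 4 THE COVARIANCE SPECTRUM

### 4.1 All-size comparison

**Theorem 3 (Covariance spectrum).** *For every full-column-rank $X$ and every $y$, there are positive semidefinite matrices $W_1,\dots,W_n$ with $\sum_jW_j=\overline M_d$ such that, for all $d\le t<s\le m$,*

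$$\boxed{\ \overline M_s\ \preceq\ \Phi_s:=\sum_{j=1}^n\theta_j(s)W_j\ \preceq\ \Big(\frac{s-d}{s-t}\Big)^2\,\overline M_t.\ }\tag{4}$$

*Moreover, $\Phi_s=\overline M_s$ at $s=d$ and $s=d+1$. Each $W_j$ is quadratic in $e$. It is computable in $m^{O(j)}$ operations from the design and the fits that omit at most $j$ rows.*

We call $(W_j)$ the *covariance spectrum*. Taking $t-d=\lfloor(1-\varepsilon)(s-d)\rfloor$ makes the factor in (4) at most $\varepsilon^{-2}$. For example,

$$\overline M_{d+2r}\preceq\Phi_{d+2r}\preceq4\,\overline M_{d+r}.$$

The same matrices serve every size and query.

Since $\theta_j\le\theta_1$ for $j\ge1$, the left inequality refines the ceiling $\overline M_s\preceq\alpha_sL^*I$. The ceiling is the bound obtained by placing all available mass at $j=1$. For $n\ge2$ and no coloops, the actual first matrix is

$$W_1=A^\top\operatorname{diag}(e)\Big[\operatorname{diag}(c)-\tfrac{n-2}{2n-2}\,P\circ P\Big]^{-1}\operatorname{diag}(e)A,\tag{5}$$

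where $\circ$ is the entrywise product.

### 4.2 Every mixture occurs

**Theorem 4 (Realization).** *Let $C_1,\dots,C_n$ be positive semidefinite $q\times q$ matrices, not all zero. There are a dimension $d$, a query $Z$, and a sequence of problems with $m=d+n$ for which*

$$ZM_sZ^\top\longrightarrow\sum_{j=1}^n\theta_j(s)C_j\qquad\text{for every }d\le s\le m.$$

Theorems 3 and 4 answer the title question. Up to limits and the comparison (4), the prediction-covariance curves are precisely the positive matrix mixtures of the reference curves. Appendix C.1 gives the construction.

### 4.3 Beyond least squares

Theorem 3 follows from a statement that uses only (3).

**Theorem 5 (Positive decomposition).** *Let $H_0,\dots,H_n$ be finite-dimensional Hilbert spaces, and let $D_k:H_k\to H_{k-1}$ satisfy (3). For $f\in H_n$, write $f_l=D_{l+1}\cdots D_nf$. There are positive semidefinite operators $\mathsf W_0,\dots,\mathsf W_n$ on $H_n$ with sum $I$ such that, for all $f$ and all $0\le l<l'\le n$,*

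$$\|f_l\|^2\ \le\ \sum_{j=0}^n\frac{\binom lj}{\binom nj}\langle f,\mathsf W_jf\rangle\ \le\ \Big(\frac{n-l}{l'-l}\Big)^2\|f_{l'}\|^2 .\tag{6}$$

*The left inequality is an equality at $l=n-1$. The value $\langle f,\mathsf W_jf\rangle$ depends on $f$ only through $f_j$.*

**Why the weights are positive.** We build the decomposition one level at a time, working with the twice-summed weights $\sum_i(j-i)_+\mathsf W_i$. The weights are positive exactly when this sequence is convex in $j$, with slopes between $0$ and $I$. Our update is a matrix harmonic mean, which preserves that convexity. The last slope is at most $I$ precisely because of (3). Comparing the harmonic and arithmetic means then gives the left side of (6). Appendix B has the proof.

**Corollary 6 (Strongly log-concave laws).** *Let $J_n$ be a random $n$-set with a strongly log-concave generating polynomial, and let $J_l$ be a uniform $l$-subset of $J_n$. Then Theorem 5 holds for all statistics $f(J_n)$, with $f_l=\mathbb E[f\mid J_l]$.*

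This covers uniform matroid bases, weighted spanning trees and fixed-size determinantal processes. For independent coordinates, the Hoeffding decomposition gives the left side of (6) with equality.

## 5 DELETION-ORDER CERTIFICATES

For $0\le j<n$, assign all mass not yet computed to order $j+1$:

$$\Phi_s^{(j)}=\sum_{i=1}^j\theta_i(s)W_i+\theta_{j+1}(s)\Big(L^*I-\sum_{i=1}^jW_i\Big).$$

**Corollary 7 (Convergent certificates).** *The matrices $\Phi_s^{(j)}$ decrease in $j$, starting from $\Phi_s^{(0)}=\alpha_sL^*I$. For $d\le t<s\le m$,*

$$\overline M_s\preceq\Phi_s^{(j)}\preceq\Big(\frac{s-d}{s-t}\Big)^2\overline M_t+\alpha_s^{j+1}L^*I.\tag{7}$$

This follows from (4), because $\theta_i(s)$ decreases in $i$ and $\sum_iW_i\preceq L^*I$. The query trace of $\Phi_s^{(j)}$ is quadratic in $e$, so a largest eigenvalue gives its response-uniform version.

When a constant fraction of the $n$ extra rows is sampled, $j=O(\log(1/\tau))$ makes the last term at most $\tau L^*I$. The required deletion order does not depend on the design.

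**Contact as the extreme case.** For $d<s<m$, the ceiling is attained exactly on $\ker(L^*I-W_1)$. One inclusion is (7) with $j=1$, since $\theta_2(s)<\theta_1(s)$. Conversely, a direction in this kernel attains the ceiling at sizes $d$ and $d+1$, where $\Phi_s=\overline M_s$. Proposition 2 then forces order one at all sizes. This recovers the size invariance of contact found by Anonymous (2027).

## 6 THE SMALLEST SUFFICIENT SAMPLE SIZE

For small sampling fractions, Corollary 7 needs a large deletion order. Randomization removes that cost. Plain Monte Carlo is insufficient: in the construction for Theorem 4, the limiting risk comes from an event of vanishing probability. We sample from a different design.

Normalize $\operatorname{tr}\Xi=1$ and $L^*=1$. Let $R_s^{\max}$ be the maximum of $R_s$ over unit residuals. Generate a vector $\psi\in\mathbb R^m$ as follows.

1. Choose a row of $ZG^{-1/2}$ with probability equal to its squared norm, and normalize it to a unit vector $u$.
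2. Let $A_u$ be the $m\times(d-1)$ restriction of $A$ to $u^\perp$. Draw $S$ from its size-$s$ volume law, which is uniform if $d=1$.
3. Regress $(Au)_S$ on $(A_u)_S$. Let $\psi$ be the normalized residual, extended by zeros. Set $\psi=0$ if the residual vanishes.

**Lemma 8 (Bounded representation).** *With $b_s=(n+1)/(s-d+1)$, every residual $e$ satisfies*

$$R_s=b_s\,\mathbb E(\psi^\top e)^2 .\tag{8}$$

The vector $\psi$ has norm at most one and uses no responses. Let $s^*$ be the smallest size at which the relevant risk is at most a given $\tau>0$. Running times below assume exact arithmetic.

**Theorem 9 (Sample size to within one row).** *There are algorithms with the following guarantees, each holding with probability at least $1-\delta$.*

*(a) Given $y$, return $s^*$ or $s^*+1$ for the risk $R_s$, in time polynomial in $m$, $q$, $1/\tau$ and $\log(1/\delta)$.*

*(b) If there is no coloop and $s<m$, estimate $R_s^{\max}$ within a factor $1\pm\varepsilon$ from $O\big(b_s\,s\,\alpha_s^{-1}\varepsilon^{-2}\log(m/\delta)\big)$ draws of $\psi$.*

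*(c) If there is no coloop, return $s^*$ or $s^*+1$ for the risk $R_s^{\max}$, in time polynomial in $m$, $q$ and $\log(1/\delta)$.*

For $2d\le s\le m/2$, part (b) uses $O(m\varepsilon^{-2}\log(m/\delta))$ draws. It has no fixed-response counterpart unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proposition 10 (A given response is harder).** *Given rational $X,y,Z$, it is NP-hard to approximate $R_{d+1}$ within a factor $2^m$.*

Appendix D proves Results 8–10.

**Scope.** Example (2) rules out an exact positive mixture. We do not know whether the right side of (4) can be replaced by a universal multiple of $\overline M_s$ for least squares. The one-row guarantee uses relative accuracy of order $1/m$ and is expensive. We report no experiments.

**Conclusion.** Every fixed regression problem has a positive covariance spectrum that describes its learning curve at all sizes and in all directions. Every spectrum occurs in the limit, and the universal ceiling is the extreme case. The risk that determines the sample size can also be estimated from bounded random variables, however singular the subsets may be.

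## REFERENCES

E. Abakumov and E. Doubtsov. Moduli of holomorphic functions and logarithmically convex radial weights. *Bull. London Math. Soc.*, 47, 2015.

N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.

Anonymous. When do worst cases align? Exact covariance contact in volume sampling. Submitted to *ICLR*, 2027.

B. Berndtsson and L. Lempert. A proof of the Ohsawa–Takegoshi theorem with sharp estimates. *J. Math. Soc. Japan*, 68, 2016.

Z. Błocki. Suita conjecture and the Ohsawa–Takegoshi extension theorem. *Invent. Math.*, 193, 2013.

M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 19(23), 2018.

M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 23, 2022.

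Y. Dikstein, I. Dinur, Y. Filmus, and P. Harsha. Boolean function analysis on high-dimensional expanders. *RANDOM*, 2018.

R. Gotlib and T. Kaufman. Fine grained analysis of high dimensional random walks. *RANDOM*, 2023.

Q. Guan and X. Zhou. A solution of an $L^2$ extension problem with an optimal estimate and applications. *Ann. of Math.*, 181, 2015.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

T. Kaufman and I. Oppenheim. High order random walks: Beyond spectral gap. *Combinatorica*, 40, 2020.

L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *J. Complexity*, 11, 1995.

K. Rhee. Exact calibration and sharp risk geometry for volume-sampled ridge regression. arXiv:2610.07721, 2026.

K. Rhee, H. Byun, and J. Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877, 2026.

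J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

## A THE TWO-ROW INEQUALITY

*Proof of Lemma 1.* The case $k=1$ holds because conditional expectation is a contraction. Let $k\ge2$ and $\phi\in H_{k-1}$. By nesting, $(D_k^*\phi)(J)=k^{-1}\sum_{i\in J}\phi(J\setminus i)$. Squaring and separating the diagonal terms gives

$$k\|D_k^*\phi\|^2=\|\phi\|^2+(k-1)\,\mathbb E\big[\phi(J_{k-2}\cup I_1)\,\phi(J_{k-2}\cup I_2)\big],\tag{9}$$

where $I_1,I_2$ are the next two omitted rows.

Condition on $J_{k-2}$. The remaining pool has a residual projector $Q$ of rank $\rho=n-k+2$. By the omission formula, $I_1=i$ has probability $Q_{ii}/\rho$, and the ordered pair $(i,i')$ has probability

$$\frac{Q_{ii}Q_{i'i'}-Q_{ii'}^2}{\rho(\rho-1)}.$$

Put $\phi_i=\phi(J_{k-2}\cup i)$, with $\phi_i=0$ if $Q_{ii}=0$. The symmetric matrix $K=Q\operatorname{diag}(\phi_i)Q$ has rank at most $\rho$, so $\operatorname{tr}K^2\ge(\operatorname{tr}K)^2/\rho$. Therefore

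$$\mathbb E[\phi_{I_1}\phi_{I_2}\mid J_{k-2}]=\frac{(\operatorname{tr}K)^2-\operatorname{tr}K^2}{\rho(\rho-1)}\le\Big(\frac{\operatorname{tr}K}{\rho}\Big)^2=(D_{k-1}\phi)^2.\tag{10}$$

Substitution in (9) proves (3). □

*Proof of Corollary 6.* Order $J_n$ uniformly and let $J_k$ be its first $k$ elements. Identity (9) still holds. Anari et al. (2019) show that strong log-concavity is equivalent to $0$-local spectral expansion. Thus, given $J_{k-2}$, the reversible kernel from $I_1$ to $I_2$ has second eigenvalue at most zero. This is the inequality between the first and last terms of (10). Hence (3) holds, and Theorem 5 applies. □

*Proof of Proposition 2.* Put $f_k=Z(w_{S_{m-k}}-w^*)$ and $\rho_k=\|f_k\|^2=R_{m-k}$. Unbiasedness gives $f_{k-1}=D_kf_k$, so $\rho_{k-1}\le\rho_k$. For $k\ge2$, apply Cauchy–Schwarz and then (3) to each coordinate:

$$k\rho_{k-1}^2=k\langle f_k,D_k^*f_{k-1}\rangle^2\le\rho_k\big(\rho_{k-1}+(k-1)\rho_{k-2}\big).$$

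When $\rho_{k-1}>0$, this rearranges to

$$k(1-\rho_{k-1}/\rho_k)\ge(k-1)(1-\rho_{k-2}/\rho_{k-1}).$$

So the order is nonincreasing in $s$. At the last size with positive risk it equals $m-s\ge1$. It follows that $R_s/(m-s)$ is nonincreasing. Hence so is $R_s-R_{s+1}=\nu_sR_s/(m-s)$. □

## B THE POSITIVE DECOMPOSITION

Sections B.1–B.4 prove Theorem 5. Section B.5 deduces Theorem 3.

### B.1 Construction

At each level $k$ we construct positive semidefinite operators $\mathsf W_0^{(k)},\dots,\mathsf W_k^{(k)}$ on $H_k$ with sum $I$. Write

$$F_j^{(k)}=\sum_{i=0}^k(j-i)_+\mathsf W_i^{(k)},\qquad0\le j\le k.\tag{11}$$

We maintain the identity $F_k^{(k)}=kD_k^*D_k$. At level zero take $\mathsf W_0^{(0)}=I$.

Suppose level $k-1$ is given, and denote its operators by primes. Set $Y_k=0$ and

$$Y_j=\Big(I+\frac{F_j'}{k-j}\Big)^{-1},\qquad0\le j<k.$$

Define

$$F_j^{(k)}=kD_k^*(I-Y_j)D_k,\qquad0\le j\le k.\tag{12}$$

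Then $F_0^{(k)}=0$ and $F_k^{(k)}=kD_k^*D_k$. We must show that (12) has the form (11).

For $0\le i<k$ and $0\le j\le k$, put

$$\gamma_i(j)=\min\Big\{1,\frac{k-j}{k-i}\Big\}.$$

For $j<k$ we have $1+(j-i)_+/(k-j)=\gamma_i(j)^{-1}$. Thus $Y_j^{-1}=\sum_i\gamma_i(j)^{-1}\mathsf W_i'$. The minimum-norm solution formula gives

$$\langle x,Y_jx\rangle=\min\Big\{\sum_i\gamma_i(j)\|x_i\|^2:\ \sum_i(\mathsf W_i')^{1/2}x_i=x\Big\}.\tag{13}$$

This also holds at $j=k$, where both sides vanish.

The constraint in (13) does not depend on $j$. Each $\gamma_i$ is concave and nonincreasing, so the minimum is concave and nonincreasing in $j$. Hence the increments $\Delta_j=F_{j+1}^{(k)}-F_j^{(k)}$ satisfy

$$0\preceq\Delta_0\preceq\dots\preceq\Delta_{k-1}=kD_k^*\big(I+(k-1)D_{k-1}^*D_{k-1}\big)^{-1}D_k\preceq I.$$

The last inequality is equivalent to (3): both say that $\sqrt k\,(I+(k-1)D_{k-1}^*D_{k-1})^{-1/2}D_k$ is a contraction.

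Put $\Delta_{-1}=0$, $\Delta_k=I$, and $\mathsf W_i^{(k)}=\Delta_i-\Delta_{i-1}$. These operators are positive semidefinite, sum to $I$, and satisfy (11). This completes the induction. The operators in the theorem are $\mathsf W_i=\mathsf W_i^{(n)}$.

### B.2 The left inequality

For $l\le k$, define

$$\Psi_l^{(k)}=\sum_i\frac{\binom li}{\binom ki}\mathsf W_i^{(k)}.$$

Put $r=k-l$, so that $\binom li/\binom ki=\binom{k-i}r/\binom kr$. For $r\ge2$, count the $r$-subsets of $\{i+1,\dots,k\}$ by their second smallest element $j+1$:

$$\binom{k-i}{r}=\sum_{j=1}^{l+1}\binom{k-j-1}{r-2}(j-i)_+ .\tag{14}$$

For $r=1$ the left side is $(k-i)_+$. Thus, whenever $l<k$, the function $i\mapsto\binom li/\binom ki$ is a nonnegative combination of the functions $(j-i)_+$ with $j\le k$.

The feasible choice $x_i=(\mathsf W_i')^{1/2}x$ in (13) gives $Y_j\preceq\sum_i\gamma_i(j)\mathsf W_i'$. By (12),

$$F_j^{(k)}\succeq\sum_{i=0}^{k-1}(j-i)_+\frac{k}{k-i}\,D_k^*\mathsf W_i'D_k.$$

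Take the nonnegative combination just described, and use $\frac k{k-i}\binom ki^{-1}=\binom{k-1}i^{-1}$. The result is

$$\Psi_l^{(k)}\succeq D_k^*\Psi_l^{(k-1)}D_k.$$

Iterating from $\Psi_l^{(l)}=I$ proves the left side of (6). Equality at $l=n-1$ follows from $\Psi_{n-1}^{(n)}=F_n^{(n)}/n=D_n^*D_n$.

### B.3 The right inequality

If $l'=n$, the claim is $\Psi_l^{(n)}\preceq I$, which is immediate. Assume $l'<n$, and put

$$r=n-l\ge2,\qquad p=l'-l\ge1,\qquad N=l'+1\le n.$$

For $j<k$ we have $I-Y_j=F_j'(F_j'+(k-j)I)^{-1}$ and $0\preceq F_j'\preceq jI$. Hence (12) gives two bounds:

$$F_j^{(k)}\preceq jD_k^*D_k,\qquad F_j^{(k)}\preceq\frac k{k-j}D_k^*F_j^{(k-1)}D_k.$$

Let $1\le j\le l+1$, so $j<N$. Use the first bound at level $N$ and the second at levels $N+1,\dots,n$. This gives

$$\langle f,F_j^{(n)}f\rangle\le j\,\frac{\binom nj}{\binom Nj}\,\|f_{l'}\|^2.\tag{15}$$

Expanding factorials shows that

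$$\frac{j\binom{n-j-1}{r-2}}{\binom nr}=\frac{r(r-1)}{n-j}\cdot\frac{\binom l{j-1}}{\binom nj}.\tag{16}$$

Equations (14)–(16) therefore give

$$\langle f,\Psi_l^{(n)}f\rangle\le r(r-1)\,\|f_{l'}\|^2\sum_{j=1}^{l+1}\frac1{n-j}\cdot\frac{\binom l{j-1}}{\binom Nj}.$$

By (14) with $i=0$, the terms in (16) sum to one over $1\le j\le l+1$. Apply this fact with $(N,p+1)$ in place of $(n,r)$, which leaves $l$ unchanged:

$$\sum_{j=1}^{l+1}\frac1{N-j}\cdot\frac{\binom l{j-1}}{\binom Nj}=\frac1{p(p+1)}.$$

Since $n\ge N$, the coefficient of $\|f_{l'}\|^2$ is at most $\frac{r(r-1)}{p(p+1)}\le(r/p)^2$. This proves (6).

### B.4 Closed form and locality

Fix $j\ge1$. For $l\ge j-1$, let $B_l=D_j\cdots D_l:H_l\to H_{j-1}$, with $B_{j-1}=I$. We claim that, for $k\ge j$,

$$F_j^{(k)}=j\binom kjB_k^*\Sigma_k^{-1}B_k,\qquad\Sigma_k=\sum_{l=j-1}^{k-1}\binom l{j-1}B_lB_l^*\succeq I.\tag{17}$$

At $k=j$ this is the maintained identity. For the induction step, note that if $F=B^*\Gamma^{-1}B$ with $\Gamma\succ0$, and $\lambda>0$, then

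$$F(F+\lambda I)^{-1}=B^*(\lambda\Gamma+BB^*)^{-1}B.$$

Take $B=B_{k-1}$, $\lambda=k-j$, and $\Gamma=\Sigma_{k-1}/\big(j\binom{k-1}j\big)$. Then $\lambda\Gamma+BB^*=\Sigma_k/\binom{k-1}{j-1}$, and (12) gives (17).

Write $F_j=F_j^{(n)}$. By (17), $\langle f,F_jf\rangle$ depends only on $f_{j-1}$. The operators of the theorem are

$$\mathsf W_0=F_1,\qquad\mathsf W_j=F_{j+1}-2F_j+F_{j-1}\quad(1\le j<n),\qquad\mathsf W_n=I-F_n+F_{n-1}.$$

Thus $\langle f,\mathsf W_jf\rangle$ depends only on $f_j$. This completes the proof of Theorem 5. □

### B.5 Specialization to least squares

For $u\in\mathbb R^d$, put $f^u=u^\top G^{1/2}(w_{S_d}-w^*)\in H_n$. Nesting and unbiasedness give

$$f^u_l=u^\top G^{1/2}(w_{S_{m-l}}-w^*),\qquad\|f_l^u\|^2=u^\top\overline M_{m-l}u.$$

Define the symmetric matrix $W_j$ by $u^\top W_ju=\langle f^u,\mathsf W_jf^u\rangle$. The operators $\mathsf W_j$ depend only on $X$, and $f^u$ is linear in $e$. So $W_j$ is quadratic in $e$. Since $f_0^u=0$, we have $W_0=0$. Taking $l=m-s$ and $l'=m-t$ in (6) proves (4) and the stated equalities.

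The space $H_{j-1}$ has dimension at most $\binom m{j-1}$. For indicators of supported $(j-1)$-sets $U$ and $V$,

$$\langle\mathbf 1_U,B_lB_l^*\mathbf 1_V\rangle=\binom l{j-1}^{-2}\mathbb P(U\cup V\subseteq J_l).$$

The omission formula evaluates these entries. Equation (17) therefore computes $W_j$ in $m^{O(j)}$ operations. This proves Theorem 3. □

For (5), take $j=2$ in (17). The law of $J_1$ gives row $i$ mass $c_i/n$, and $f_1^u(i)=-e_ia_i^\top u/c_i$. On centered functions, the pair law in Appendix A gives

$$lB_lB_l^*=I-\frac{l-1}{n-1}\operatorname{diag}(c)^{-1}(P\circ P).$$

Sum over $1\le l\le n-1$ and substitute in $u^\top W_1u=n(n-1)\langle f_1^u,\Sigma_n^{-1}f_1^u\rangle$.

## C EXACT CONSTRUCTIONS

### C.1 Proof of Theorem 4

Split the $C_j$ into rank-one terms. This gives vectors $z_1,\dots,z_d$ and orders $j_1,\dots,j_d\in[n]$ with $C_j=\sum_{a:j_a=j}z_az_a^\top$. Let $Z$ have columns $z_a$. It suffices to obtain $M_s\to\operatorname{diag}(\theta_{j_a}(s))$.

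Fix $\kappa>0$. Let column $a$ of $V\in\mathbb R^{n\times d}$ have ones in its first $j_a-1$ entries, $\kappa$ in entry $n$, and zeros elsewhere. Take

$$X=\begin{bmatrix}I_d\\ \eta V\end{bmatrix},\qquad y=(0,\dots,0,1)^\top,$$

and let $\eta\downarrow0$. Then $G\to I$ and $w^*\to0$.

Put $r=s-d$. Suppose $S$ omits a set $O$ of top rows and contains a set $B$ of bottom rows, so $|B|=r+|O|$. It has positive volume exactly when $V_{B,O}$ has full column rank. In that case, divide the columns of $X_S$ indexed by $O$ by $\eta$. Up to column order, the result converges to $\operatorname{diag}(I,V_{B,O})$, which has full column rank. Hence

$$\eta^{-2|O|}\det(X_S^\top X_S)\to\det(V_{B,O}^\top V_{B,O}),\qquad\eta\,(w_S)_O\to V_{B,O}^{+}y_B,$$

and the other coordinates of $w_S$ tend to zero.

It follows that $\det(X_S^\top X_S)\,w_Sw_S^\top\to0$ unless $|O|=1$. For $O=\{a\}$, only its $(a,a)$ entry can have a nonzero limit. That limit is

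$$\frac{\kappa^2\,\mathbf 1\{n\in B\}}{\kappa^2+|B\cap[j_a-1]|}.$$

Now let $\kappa\downarrow0$. The sum over $B$ tends to the number of $(r+1)$-sets that contain $n$ and avoid $[j_a-1]$, which is $\binom{n-j_a}r$. Dividing by the normalizer $\binom nr$ gives $\theta_{j_a}(s)$. A diagonal sequence in $(\kappa,\eta)$ proves the theorem. □

### C.2 The five-row example

The full-data prediction is $1/2$. Grouping the supported subsets by their prediction gives the following table.

| $s$ | (total determinant, prediction) | $R_s$ |
|---|---|---|
| 2 | $(4,0),\ (4,1)$ | $1/4$ |
| 3 | $(8,0),\ (4,1),\ (12,2/3)$ | $5/36$ |
| 4 | $(4,0),\ (20,3/5)$ | $1/20$ |

These values give (2).

## D RISK ESTIMATION AND HARDNESS

*Proof of Lemma 8.* Fix $u$ and a set $S$ on which $(A_u)_S$ has full column rank. Let $\xi$ be the unnormalized residual in step 3, and put $v_S=G^{1/2}(w_S-w^*)$. The Schur complement gives

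$$\det(A_S^\top A_S)=\det\big((A_u)_S^\top(A_u)_S\big)\,\|\xi\|^2.$$

If $\xi\ne0$, the normal equations give $u^\top v_S=\xi^\top e_S/\|\xi\|^2$. Thus

$$\det(A_S^\top A_S)\,(u^\top v_S)^2=\det\big((A_u)_S^\top(A_u)_S\big)\,(\psi^\top e)^2.$$

All other sets contribute zero to both sides. Sum over $S$. The two volume laws have normalizers $\binom n{s-d}$ and $\binom{n+1}{s-d+1}$, whose ratio gives the factor $b_s$. Finally, average over $u$ using $\mathbb Euu^\top=\Xi$. □

*Proof of Theorem 9.* Each draw of $\psi$ takes polynomial time by reverse iterative sampling (Dereziński & Warmuth, 2018).

(a) By (8), $R_s$ is the mean of a variable in $[0,b_s]$. Average $O(b_s\tau^{-1}\varepsilon^{-2}\log(m/\delta))$ copies, and accept $s$ if the average is at most $(1-\varepsilon/2)\tau$. By Chernoff's inequality, except with probability $\delta/m$, this test accepts when $R_s\le(1-\varepsilon)\tau$ and rejects when $R_s>\tau$.

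Take $\varepsilon=1/m$, test each $s<m$, and always accept $m$. Return the smallest accepted size. If all tests succeed, no size below $s^*$ is accepted. If $s^*<m$, Proposition 2 gives $R_{s^*+1}\le(1-1/m)\tau$, so $s^*+1$ is accepted.

(b) We first prove the floor

$$R_s^{\max}\ge\alpha_s/s.\tag{18}$$

Let $\pi_i=\mathbb P(i\in S)=1-\alpha_sc_i$. Take the unit residual equal to column $i$ of $P$ divided by $\sqrt{c_i}$. Given $i\notin S$, the sample is volume-sampled from the other rows. So the conditional mean of $v_S$ is the leave-one-out error $-a_i/\sqrt{c_i}$.

Since $\mathbb Ev_S=0$, the covariance of its conditional mean given $\mathbf 1\{i\in S\}$ is

$$\frac{1-\pi_i}{\pi_i}\cdot\frac{a_ia_i^\top}{c_i}=\frac{\alpha_s}{\pi_i}a_ia_i^\top.$$

Therefore $\pi_iR_s^{\max}\ge\alpha_s\,a_i^\top\Xi a_i$. This also holds if $\pi_i=0$, since then $a_i=0$. Summing over $i$ proves (18).

By (8), $R_s^{\max}$ is the largest eigenvalue of $\mathbb E[b_sP\psi\psi^\top P]$. Estimate it by the largest eigenvalue of an average of $N$ copies. These copies are positive semidefinite and have norm at most $b_s$.

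For $0<\varepsilon\le1$, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) shows that the estimate exceeds $(1+\varepsilon)R_s^{\max}$ with probability at most

$$m\exp\big(-\varepsilon^2NR_s^{\max}/(3b_s)\big).$$

The scalar Chernoff bound along a top eigenvector gives the same bound for falling below $(1-\varepsilon)R_s^{\max}$. Substituting (18) proves (b).

(c) Part (b), at accuracy $1/(4m)$, implements the test in (a). The inequality $R_{s+1}\le(1-1/m)R_s$ passes to the maximum over residuals. The same search therefore applies. □

*Proof of Proposition 10.* It is NP-hard to decide whether an integer matrix $X_0$ of full column rank $d$ has $d$ linearly dependent rows (Khachiyan, 1995). We may assume it has more than $d$ rows.

Let $H$ be an integer of polynomial bit length that bounds the absolute values of all minors of $X_0$. Put $b=H+2$ and $g=(1,b,\dots,b^{d-1})^\top$. The determinant formed from $g$ and any $d-1$ independent rows is a nonzero integer polynomial evaluated at $b$. Its coefficients have absolute value at most $H$, so Cauchy's root bound shows that it does not vanish.

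Append the row $\eta g^\top$, with $0<\eta\le1$. Give it response one, give all other rows response zero, and take $Z=I$. Below, $C$ denotes a computable bound of polynomial bit length that is independent of $\eta$. We have $\|w^*\|\le C\eta$.

Suppose every $d$ rows of $X_0$ are independent. Each $(d+1)$-set then contains a basis of original rows. Hence $\|w_S\|\le C\eta$ for every such set, and $R_{d+1}\le C\eta^2$.

Otherwise, some hyperplane spanned by rows of $X_0$ contains at least $d$ rows. Choose $d$ of them with rank $d-1$, and add the new row. This set has Gram determinant at least $\eta^2$, so its probability is at least $\eta^2/C$. Its equations are consistent, so $\eta g^\top w_S=1$ and $\|w_S\|\ge1/(C\eta)$. After enlarging $C$,

$$R_{d+1}=\mathbb E\|w_S\|^2-\|w^*\|^2\ge1/C-C\eta^2.$$

An $\eta$ of polynomial bit length separates the two cases by a factor greater than $4^m$. The normalizing factor $L^*\operatorname{tr}\Xi$ is computable exactly, so normalization does not affect the reduction. □

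## E RELATION TO PRIOR WORK

**Volume sampling.** Dereziński & Warmuth (2018) give the rank-size covariance formula and note that no extension to larger sizes was known. Anonymous (2027) gives the ceiling, its contact geometry, and comparisons of the deficit with leave-one-out; see also Rhee et al. (2026). That work prompted the present question. Its two-sided bounds concern the distance below the ceiling, so they do not give relative control of a small risk. Theorem 3 compares the covariance itself. Rhee (2026) treats ridge regression. Dereziński et al. (2022) obtain worst-case loss bounds after leverage-score rescaling, which changes both the law and the fit.

**Decompositions under dependence.** Hoeffding (1948) gives the exact decomposition for independent variables. Dikstein et al. (2018) obtain approximate versions under strong two-sided expansion, which volume sampling need not have. Inequality (3) is due to Kaufman & Oppenheim (2020), and Anari et al. (2019) connected it to log-concave polynomials. Gotlib & Kaufman (2023) prove faster contraction for higher-level components under one-sided expansion. To our knowledge, a single positive decomposition with both bounds in (6) is new. Its components are positive operators and need not be projections.

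**The model for the construction.** Abakumov & Doubtsov (2015) show that scalar log-convex radial weights are comparable to power series with positive coefficients. For matrix weights, the natural series is a Bergman kernel, whose coefficients are inverses of moment matrices. Formula (17) is a discrete version of those coefficients. The left side of (6) corresponds to the sharp Ohsawa–Takegoshi bound (Błocki, 2013; Guan & Zhou, 2015). The monotonicity in Appendix B.2 follows the strategy of Berndtsson & Lempert (2016). Our proof invokes none of these theorems. The concavity obtained from (13) is the classical concavity of the matrix harmonic mean (Anderson & Duffin, 1969).
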